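\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rent}{\mathrm{Rent}}
\newcommand{\Waste}{\mathrm{Waste}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{A sharp efficiency threshold for social information sharing with i.i.d.\ or correlated Gaussian link valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile users who share what they observe while travelling create a public good. A platform without outside funds must pay for their detours from what it can charge for that good. We find, asymptotically, the best efficiency that any individually rational, incentive compatible and budget balanced mechanism can guarantee when each user has a private valuation for every link. The network is arbitrary and travel costs do not depend on traffic. We treat two models. In the first, valuations are i.i.d., bounded and positive, and links hold unequal amounts of content, each small compared with the content of the zero-cost path. In the second, valuations are Gaussian, cut off at zero, with arbitrary correlations and with coefficients of variation that tend to zero at a logarithmic rate or faster. In both models the price of anarchy of the best mechanism is $(1+o(1))\psi(z)$, where $\psi(z)=1$ for $z\le1$ and $\psi(z)=4z/(1+z)^2$ for $z>1$. Here $z$ is the value that no pricing scheme can collect, divided by the value of the zero-cost path. The main step is to determine this uncollectable value to first order, over all mechanisms and uniformly in the number of links. For Gaussian valuations it is the cost of a shortest chain from full access to no access. For i.i.d.\ valuations it is given by an explicit concave hull. Side payments combined with content-restriction attain the bounds.
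\end{abstract}

\section{Introduction}
Location-based applications learn about a city from the trips of their users. What one user sees on her way can be shown to all the others at no cost. Left alone, however, users take the cheapest route and keep reporting the same places. Wider coverage requires detours, and someone has to pay for them.

Li, Courcoubetis and Duan \cite{LCD} modelled this situation as a non-atomic content routing game. They proposed two tools: budget balanced side payments, and restricted access to the collected content. For two paths and two equally frequent user types, each tool guarantees half of the optimal welfare and their combination guarantees $0.7$. They treat larger networks only for identical users, and path-dependent valuations only for a single user type. Li and Duan \cite{LD} later allowed private preferences over parallel paths. Assuming that each user's preference weights sum to one and that travel costs are negligible relative to content, they give mechanisms with guarantees $1/4$ and $1/2$. These results concern particular mechanisms. They leave open the basic question of how efficient a self-financing platform can be when it may use any mechanism, on any network.

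The difficulty is that a user's type has one coordinate for each link. For a single excludable public good and many users, a fixed fee is nearly optimal \cite{Norman,CW}. With several public goods bundling helps \cite{FN}, and the planner faces the problem of a monopolist with many products. Optimal menus for that problem can be infinite \cite{DDT}, and under general correlation bounded menus guarantee no fraction of the optimal revenue \cite{HN}. For independent values there are constant-factor approximations \cite{BILW} and, recently, an approximation scheme \cite{LSX}. A large platform needs a finer estimate. Its revenue is close to the total value of the content \cite{Armstrong,BB}, and whether it can pay for the detours depends on the small \emph{gap} between the two.

The closest result on this gap that we know is due to Frick, Iijima and Ishii \cite{FII}. For a fixed number of goods and a seller whose information becomes precise, they show that pure bundling closes the gap at the optimal rate. In a network the number of goods grows and their sizes differ. A single bundle can then be worse than the optimum by an arbitrarily large factor (Section~\ref{sec:examples}).

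We obtain the following results.
\begin{itemize}
\item For Gaussian valuations with small coefficients of variation, the smallest gap over all mechanisms is given by a convex program, up to a factor $1+o(1)$ and an exponentially small additive term (Theorem~\ref{thm:gauss}). The program finds a shortest chain of access levels from full access to none. The error bounds depend neither on the number of links nor on the correlations, which may have either sign.
\item For i.i.d.\ bounded positive valuations and unequal link contents, the smallest gap has a closed form, up to a factor $1+o(1)$, whenever each link's content is small compared with that gap (Theorem~\ref{thm:iid}). Valuations may be widely dispersed here.
\item In both models, under the conditions of Theorem~\ref{thm:poa}, the price of anarchy of the best mechanism is $(1+o(1))\psi(z)$. Private information costs nothing in the limit exactly when the zero-cost path is worth at least the largest gap. The topology matters only through these two numbers.
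\end{itemize}

Our converse bounds move users toward lower types and track their payoffs, in the spirit of the transport duality of \cite{DDT}. Lin, Shi and Xie \cite[Section~10]{LSX} use a change of measure of this kind in a lower bound on menu size for i.i.d.\ binary values. We apply a sequence of such changes at growing scales and match it to a menu by duality. The Gaussian program is modelled on chaining \cite{Talagrand}, and the concave hull has the same form as the ground state of Derrida's generalised random energy model \cite{BK}. The limited role of topology parallels a theorem of Roughgarden \cite{Roughgarden} on congestion. The proofs of our three theorems use none of these results.

Section~\ref{sec:model} gives the model. Section~\ref{sec:side} reduces routing to pricing, and Section~\ref{sec:restrict} solves the pricing problem. Section~\ref{sec:combined} derives the price of anarchy. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.

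\section{System Model and Problem Formulation}\label{sec:model}
A unit mass of non-atomic users travels from a source to a destination in a finite directed network with link set $E$. Every link lies on some path between these nodes. A flow $x$ is a probability distribution $(x_P)$ over such paths, and $x_e$ is its load on link $e$.

Using link $e$ costs $c_e\ge0$, and $c_P=\sum_{e\in P}c_e$. As in \cite{LCD}, costs are public and one path $L$, the \emph{free path}, has cost zero. A load $x_e$ collects an amount $Q_e(x_e)$ of content. The function $Q_e:[0,1]\to[0,q_e]$ is continuous, concave and nondecreasing, with $Q_e(0)=0$. On the free path, $Q_e(1)=q_e$. We write $Q(x)=(Q_e(x_e))_{e\in E}$, and we let $q^L$ be the vector that equals $q$ on $L$ and zero elsewhere. Inequalities between vectors are coordinatewise.

A user's private type is a vector $\theta\in\R_+^E$, where $\theta_e$ is her value for a unit of content from link $e$. The planner knows the distribution of $\theta$. Let $\mu_e=\E\theta_e$, and put
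\[
W(Q)=\mu\cdot Q,\qquad W=W(q),\qquad W_0=W(q^L)>0 .
\]
We study two distributions of types.

\emph{Model G (correlated valuations):} $\theta_e=\max\{G_e,0\}$, where $G=\nu+A\xi$, the vector $\xi$ is standard Gaussian and $A$ is any real matrix. Let $\sigma_e$ be the standard deviation of $G_e$. We assume $\nu_e>0$ and $\nu_e\ge\rho\sigma_e$ for all $e$, where $\rho$ is a large parameter.

\emph{Model I (independent valuations):} The $\theta_e$ are i.i.d.\ with a fixed law $F$ on $(0,1]$, with mean $\bar\theta$ and standard deviation $\sigma>0$. For example, $F$ may be uniform or have two positive values.

When everyone has full access, the social welfare of a flow is
\[
SW(x)=W(Q(x))-c\cdot x,\qquad c\cdot x=\sum_ec_ex_e .
\]
Let $x^*$ maximize it. Sending everyone along $L$ shows that $SW(x^*)\ge W_0$.

\subsection{Equilibrium without Incentive Design}
One user's path does not affect the content. If every link outside $L$ has a positive cost, however small, all users therefore take $L$. The welfare is then $W_0$, while the optimum can be arbitrarily close to $W$.

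To do better, the planner uses a mechanism. It assigns to each report $\theta\in\R_+^E$, measurably, a lottery over paths, a payment of either sign, and an accessible fraction $a_e\in[0,1]$ of each link's content. Truthful reports induce a flow $x$. A user's payoff is $\sum_e\theta_ea_eQ_e(x_e)$ minus her expected travel cost and her payment. A user who stays out gets zero, so we may treat her as travelling on $L$ without access or payment. We impose the three requirements of \cite{LCD}.
\begin{enumerate}
\item Individual rationality (IR): every type has a nonnegative payoff.
\item Incentive compatibility (IC): no type gains from a false report.
\item Budget balance (BB): payments sum to zero.
\end{enumerate}
The welfare of a mechanism is the average payoff.

\begin{definition}
Fix the network, $L$, $q$ and the distribution of $\theta$. An \emph{instance} is a choice of link costs and content functions as above. The price of anarchy of the best mechanism is
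\[
PoA=\inf_{\text{instances}}\ \sup_{\text{IR, IC, BB mechanisms}}\ \frac{\text{welfare}}{SW(x^*)} .
\]
\end{definition}
Thus $PoA\le1$, and larger is better. Table~\ref{tab} collects the main symbols.

\begin{table}[!t]
\centering
\caption{Main Notation}\label{tab}
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\\hline
$q_e$ & Largest amount of content on link $e$\\\hline
$W$, $W_0$ & Mean value of all content, and of the free path's content\\\hline
$\Lambda(Q)$ & Value of content $Q$ that no menu can collect\\\hline
$\Phi(Q)$, $\sigma\Psi(Q)$ & Formulas for $\Lambda(Q)$ in Models G and I\\\hline
$\Gamma$ & Largest value of the relevant formula over $0\le Q\le q$\\\hline
\end{tabular}
\end{table}

\section{Side Payments as Incentive}\label{sec:side}
Travel costs are public, so the planner can refund them. The real problem is to raise the money for the refunds.

\begin{definition}
A \emph{menu} for a content vector $Q\ge0$ gives each type, measurably, an amount of content $0\le w(\theta)\le Q$ at a price $p(\theta)\in\R$. The payoff $u(\theta)=\theta\cdot w(\theta)-p(\theta)$ must be nonnegative and satisfy
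\begin{equation}\label{eq:IC}
u(\theta')\ge u(\theta)+w(\theta)\cdot(\theta'-\theta)\qquad\text{for all }\theta,\theta'\in\R_+^E .
\end{equation}
We put $\Rent=\E u(\theta)$ and $\Waste=\E[\theta\cdot(Q-w(\theta))]$. The \emph{gap} $\Lambda(Q)$ is the infimum of $\Rent+\Waste$ over all menus for $Q$.
\end{definition}
The rent is the value left to users, and the waste is the value of withheld content. Every menu satisfies
\begin{equation}\label{eq:revenue}
\E p=W(Q)-\Rent-\Waste ,
\end{equation}
so $W(Q)-\Lambda(Q)$ is the optimal revenue.

\emph{Side-payment Mechanism:} Take a target flow $x$ and a menu for some $Q\le Q(x)$ with $\E p\ge c\cdot x$. Lower every price by $\E p-c\cdot x$, and let users also choose no content at no charge. Users pick their paths freely. When the actual flow is $\hat x$, a user of path $P$ receives $c_P+x_P-\hat x_P$.

\begin{proposition}\label{prop:reduce}
(a) If an IR, IC and BB mechanism induces the flow $x$, then its welfare is at most $SW(x)$, and $SW(x)\ge\Lambda(Q(x))$.

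(b) The side-payment mechanism has $x$ as its only equilibrium flow. At that flow it is IR, IC and BB, and its welfare is $W(Q)-\Waste-c\cdot x$.
\end{proposition}
\begin{IEEEproof}
(a) Let $w_e=a_eQ_e(x_e)$, and let $p$ be the payment plus the expected travel cost. By IR and IC this is a menu for $Q(x)$. By BB, $\E p=c\cdot x$. Hence \eqref{eq:revenue} gives $\Rent+\Waste=SW(x)$. The welfare equals $\Rent$, and both claims follow.

(b) The choice of path is separate from the choice of content, and path $P$ yields a net bonus $x_P-\hat x_P$. If $\hat x\ne x$, some path has a positive bonus. In equilibrium everyone would then participate and use only paths with $\hat x_P<x_P$. This is impossible because both flows would have mass one. At $\hat x=x$ all paths are equally good, and the lowered prices exactly cover the refunds. The menu conditions give IR and IC, and \eqref{eq:revenue} gives the welfare.
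\end{IEEEproof}

\section{Content-restriction as Incentive}\label{sec:restrict}
A user pays only if paying less would cost her some content. We now determine which content should be withheld. For each model we construct a menu and prove a matching lower bound for all menus. The lower bounds are linear in the content vector, which we will need in Section~\ref{sec:combined}.

\subsection{Content-restriction for Correlated Valuations}
In Model G, write $|\cdot|$ for the Euclidean norm, and let $\|b\|=|A^{\top}b|$ be the standard deviation of $b\cdot G$. Since $\sigma_e\le\nu_e/\rho\le\mu_e/\rho$,
\begin{equation}\label{eq:cv}
\|b\|\le W(b)/\rho\qquad\text{for }b\ge0 .
\end{equation}

Consider a chain of access levels $Q=w_0,w_1,\dots,w_m=0$, which need not be nested. Suppose that the move from $w_j$ to $w_{j-1}$ is priced $j$ standard deviations below its mean value. This leaves a rent of about $j\|w_{j-1}-w_j\|$, and a user settles for $w_j$ with probability at most about $e^{-j^2/2}$. With $m=\lceil\rho\rceil$, we are led to
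\begin{equation}\label{eq:Phi}
\Phi(Q)=\min_{\substack{w_0=Q,\ w_m=0\\0\le w_j\le Q}}\ \sum_{j=1}^m\Big(j\,\|w_{j-1}-w_j\|+e^{-j^2/2}\,W(Q-w_j)\Big).
\end{equation}
This is a second-order cone program, and its value is convex in $Q$. The next theorem shows that no menu, however large, does appreciably better than the best chain.

\begin{theorem}\label{thm:gauss}
In Model G, let $\rho$ exceed a suitable absolute constant, and put $\eps=(\ln\rho)^{-1/4}$ and $\tau=\exp(-\rho^2/\ln\rho)$. For every $Q\ge0$:

(a) Some menu with at most $m+1$ options has
\[
\Rent\le(1+3\eps)\Phi(Q)+\tau W(Q),\qquad \Waste\le\eps\Phi(Q)+\tau W(Q).
\]

(b) Some $\gamma\in\R^E$ satisfies $|\gamma_e|\le8\eps\mu_e$ for all $e$, $\ \gamma\cdot Q\ge(1-7\eps)\Phi(Q)-\tau W(Q)$, and
\[
\Lambda(Q')\ge\gamma\cdot Q'-\tau W(Q')\qquad\text{for every }Q'\ge0 .
\]

In particular, $|\Lambda(Q)-\Phi(Q)|\le7\eps\Phi(Q)+2\tau W(Q)$.
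\end{theorem}
\begin{IEEEproof}
Put $J=\sqrt{\ln\rho}=\eps^{-2}$ and $\Phi=\Phi(Q)$. We may assume $Q\ne0$. Numerical inequalities below hold for all large $\rho$.

\emph{Part (a).} Take an optimal chain and replace $w_j$ by $Q$ for every $j<\ell:=\lfloor J\rfloor$. By \eqref{eq:cv}, the new step at level $\ell$ costs
\[
\ell\,\|Q-w_\ell\|\le J\rho^{-1}W(Q-w_\ell)\le J\rho^{-1}e^{J^2/2}\Phi=J\rho^{-1/2}\Phi\le\eps\Phi .
\]
The steps $b_j=w_{j-1}-w_j$ now vanish for $j<\ell$, and
\begin{equation}\label{eq:chain}
\sum_jj\|b_j\|\le(1+\eps)\Phi,\qquad\sum_je^{-j^2/2}W(Q-w_j)\le\Phi .
\end{equation}
Let $d=e^{-\rho^2/4}W(Q)$. Offer $w_j$ at the price $p_j$, where $p_m=0$ and
\[
p_{j-1}-p_j=\nu\cdot b_j-(1+\eps)j\|b_j\|-d .
\]
Each user takes an option that maximizes $U_j=\theta\cdot w_j-p_j$. Since $U_m=0$, this defines a menu.

Let $\Delta=\sum_eQ_e(-G_e)^+$ and $\Delta'=\sum_eQ_e(G_e-2\nu_e)^+$. Both have mean at most $e^{-\rho^2/2}W(Q)$. We have
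\begin{equation}\label{eq:step}
U_{j-1}-U_j=b_j\cdot A\xi+b_j\cdot(\theta-G)+(1+\eps)j\|b_j\|+d,\qquad|b_j\cdot(\theta-G)|\le\Delta .
\end{equation}
Since $\max_jU_j\le\sum_j(U_{j-1}-U_j)^+$,
\[
\Rent\le\Big(1+\eps+\frac1\ell\Big)\sum_jj\|b_j\|+m(d+\E\Delta)\le(1+3\eps)\Phi+\tau W(Q).
\]

Suppose that a user takes option $j\ge\ell$. By \eqref{eq:step}, either $\Delta\ge d$ or $b_j\cdot A\xi<-(1+\eps)j\|b_j\|$. The first event has probability at most $e^{-\rho^2/4}$ by Markov's inequality. The second has probability at most $e^{-(1+\eps)^2j^2/2}\le e^{-\eps\ell^2}e^{-j^2/2}$. The content withheld from her is worth at most $2W(Q-w_j)+\Delta'$. Options $j<\ell$ withhold nothing. By \eqref{eq:chain},
\[
\Waste\le2e^{-\eps\ell^2}\Phi+2e^{-\rho^2/4}W(Q)+\E\Delta'\le\eps\Phi+\tau W(Q).
\]

\emph{Part (b), Step 1: a coarser program.} Let $r_k=J(1+\eps)^k$, and let $n$ be the first index with $r_n\ge\sqrt2\,\rho/J$. Put
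\[
\delta_k=\exp\big(-(\tfrac12+2\eps)r_{k+1}^2\big),\qquad0\le k\le n .
\]
We have $\eps^2r_k^2\ge J+2k\sqrt J$ and $r_n\le2\rho/J$. Consequently
\begin{equation}\label{eq:sums}
\sum_{k\ge1}e^{-\eps r_k^2}\le\sum_{k\ge1}e^{-\eps^2r_k^2/2}\le\eps,\qquad\sum_{k=1}^nr_k\le\frac{2r_n}{\eps}\le4\eps\rho,\qquad\delta_n\le\tau .
\end{equation}
Define
\[
\Phi'=\min_{\substack{0\le v_k\le Q\\v_n=0}}\ \sum_{k=1}^nr_k\|v_{k-1}-v_k\|+\sum_{k=0}^{n-1}\delta_kW(Q-v_k),
\]
where $v_0$ need not equal $Q$. We claim that
\begin{equation}\label{eq:compare}
\Phi\le(1+6\eps)\Phi'+\tau W(Q).
\end{equation}
The integers $j_k=\lceil(1+3\eps)r_{k+1}\rceil$, $0\le k\le n$, are strictly increasing and satisfy
\[
j_k\le(1+5\eps)r_k\le m,\qquad\sum_{j\ge j_k}e^{-j^2/2}\le2e^{-j_k^2/2}\le\delta_k .
\]
Given optimal $v_k$, use in \eqref{eq:Phi} the chain that starts at $Q$, moves to $v_k$ at level $j_k$, and otherwise stays in place. Since $1/\delta_0\le\rho^{2/3}$, its first move costs
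\[
j_0\|Q-v_0\|\le2J\rho^{-1}\delta_0^{-1}\Phi'\le\eps\Phi' .
\]
All its other terms total at most $(1+5\eps)\Phi'+\delta_nW(Q)$. This proves \eqref{eq:compare}.

\emph{Step 2: duality.} We have $r_k\|b\|=\max_{|y|\le r_k}b\cdot Ay$. With $y_0=0$ and $v_n=0$, summation by parts gives
\[
\sum_{k=1}^n(v_{k-1}-v_k)\cdot Ay_k=\sum_{k=0}^{n-1}v_k\cdot A(y_{k+1}-y_k).
\]
The resulting objective is affine in $v$ and in $y$, which range over compact convex sets. By the minimax theorem we may minimize over $v$ first, one coordinate at a time. We obtain vectors $y_k$ with $|y_k|\le r_k$ such that
\begin{equation}\label{eq:dual}
\Phi'=\gamma^0\cdot Q,\qquad\gamma^0_e=\sum_{k=0}^{n-1}\min\big\{(A(y_{k+1}-y_k))_e,\ \delta_k\mu_e\big\}.
\end{equation}
Row $e$ of $A$ has length $\sigma_e\le\mu_e/\rho$. Hence \eqref{eq:sums} gives $-8\eps\mu_e\le\gamma_e^0\le\eps\mu_e$.

\emph{Step 3: moving a user along the dual path.} Take any $Q'\ge0$ and any menu $(w,p)$ for it. Regard $G$, $\theta$ and $w$ as functions of $\xi$, and put
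\[
\tilde w_e(\xi)=w_e\,\mathbf 1\{G_e>0\},\qquad D(\xi)=W(Q'-\tilde w(\xi))\ge0 .
\]
If $G_e\ge\nu_e/2$, then $\tilde w_e=w_e$ and $\mu_e\le3\theta_e$. The opposite event has probability at most $e^{-\rho^2/8}$. Therefore
\begin{equation}\label{eq:D}
\E D\le3\,\Waste+e^{-\rho^2/8}W(Q').
\end{equation}

Fix $\xi$ and let $y_k(t)=(1-t)y_k+ty_{k+1}$. By \eqref{eq:IC}, $u$ is Lipschitz and $w$ is a subgradient of $u$. Hence, for almost every $t$,
\[
-\frac{d}{dt}\,u\big(\theta(\xi-y_k(t))\big)=\tilde w(\xi-y_k(t))\cdot A(y_{k+1}-y_k).
\]
Add $\delta_kD(\xi-y_k(t))$ to the right side. Since $0\le\tilde w\le Q'$, the result is at least
\[
\sum_eQ'_e\min\{(A(y_{k+1}-y_k))_e,\ \delta_k\mu_e\}.
\]
Integrate over $t$, sum over $k$, and use $u\ge0$ at the end of the path. For every $\xi$ we get
\begin{equation}\label{eq:pathwise}
u(\theta(\xi))+\sum_{k=0}^{n-1}\delta_k\int_0^1D(\xi-y_k(t))\,dt\ \ge\ \gamma^0\cdot Q' .
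\end{equation}

\emph{Step 4: change of measure.} Let $\mathcal A$ be the event that $-\xi\cdot y_k\le\eps r_k^2$ for all $1\le k\le n$. By the Gaussian tail bound and \eqref{eq:sums}, $\Pr(\mathcal A)\ge1-\eps$. Let $\phi$ be the density of $\xi$. For $\xi\in\mathcal A$ and $y=y_k(t)$,
\[
\frac{\phi(\xi)}{\phi(\xi-y)}=\exp\big(-\xi\cdot y+\tfrac12|y|^2\big)\le\exp\big((\tfrac12+\eps)r_{k+1}^2\big).
\]
It follows that $\delta_k\E[\mathbf 1_{\mathcal A}D(\xi-y)]\le e^{-\eps r_{k+1}^2}\,\E D$. Integrating \eqref{eq:pathwise} over $\mathcal A$, and using \eqref{eq:sums} and \eqref{eq:D}, we obtain
\[
\Pr(\mathcal A)\,\gamma^0\cdot Q'\le\Rent+\eps\,\E D\le\Rent+\Waste+\tau W(Q').
\]
The vector $\gamma=\Pr(\mathcal A)\gamma^0$ depends neither on $Q'$ nor on the menu. By \eqref{eq:compare} and \eqref{eq:dual}, it also satisfies $\gamma\cdot Q\ge(1-\eps)\Phi'\ge(1-7\eps)\Phi-\tau W(Q)$.
\end{IEEEproof}

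The proof shows why content is withdrawn in stages. Users who lie $r$ standard deviations from the mean in a given direction have mass about $e^{-r^2/2}$. The planner can afford to withhold from them about $e^{r^2/2}$ times its total waste. At each distance it spends this allowance on the content that contributes most to the variation in users' values.

\subsection{Content-restriction for Independent Valuations}
In Model I the optimization can be solved by hand. Number the links $1,\dots,K$ so that $Q_1\ge\dots\ge Q_K$, put $t_n=\ln(n+1)$, and define
\begin{equation}\label{eq:Psi}
\Psi(Q)=\max\Big\{\sum_iQ_iy_i:\ y\ge0,\ \ y_1^2+\dots+y_n^2\le t_n\text{ for all }n\le K\Big\}.
\end{equation}
The function $\Psi$ is nondecreasing in $Q$.

To solve \eqref{eq:Psi}, discard the links with $Q_i=0$ and set $y_i=0$ for them. Let $V_n=Q_1^2+\dots+Q_n^2$, and take the least concave majorant of the points $(t_n,V_n)$, $n\ge0$. Let its vertices have indices $0=n_0<n_1<\dots<n_\ell$, and let its slopes be $h_1^2,\dots,h_\ell^2$, where $h_1>\dots>h_\ell>h_{\ell+1}:=0$. Put $y_i=Q_i/h_k$ for $n_{k-1}<i\le n_k$.

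\begin{lemma}\label{lem:hull}
This vector $y$ is optimal in \eqref{eq:Psi}. The constraints are tight at $n_1,\dots,n_\ell$, and $y_i^2\le t_i/i$ for every $i$. Moreover,
\begin{equation}\label{eq:closed}
\Psi(Q)=\sum_k(h_k-h_{k+1})t_{n_k}=\sum_k\sqrt{(V_{n_k}-V_{n_{k-1}})(t_{n_k}-t_{n_{k-1}})},
\end{equation}
and $h_1\le\Psi(Q)/t_N+2\sqrt N\,Q_1$ for every integer $N\ge1$.
\end{lemma}
\begin{IEEEproof}
For $n_{k-1}<n\le n_k$, the majorant property gives $\sum_{n_{k-1}<i\le n}y_i^2\le t_n-t_{n_{k-1}}$, with equality at $n=n_k$. This proves feasibility and tightness. Within a block $y_i$ is nonincreasing, so concavity of $t_n$ in $n$ gives
\[
y_n^2\le\frac{t_n-t_{n_{k-1}}}{n-n_{k-1}}\le\frac{t_n}n .
\]
For any feasible $y'$, the Cauchy--Schwarz inequality gives
\[
\sum_iQ_iy_i'=\sum_k(h_k-h_{k+1})\sum_{i\le n_k}y_iy_i'\le\sum_k(h_k-h_{k+1})t_{n_k},
\]
with equality for $y'=y$. Summation by parts turns the last sum into $\sum_kh_k(t_{n_k}-t_{n_{k-1}})$, which proves \eqref{eq:closed}. Finally, if $n_1\ge N$, then $\Psi(Q)\ge h_1t_N$. Otherwise $h_1^2=V_{n_1}/t_{n_1}\le NQ_1^2/\ln2$.
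\end{IEEEproof}

\emph{Content-restriction Mechanism:} Split the content into $\ell$ packages and sell them separately. Package $k$ contains the amount $(h_k-h_{k+1})y_i$ from each link $i\le n_k$. These amounts add up to $Q_i$ over all packages. For a parameter $\eps>0$, the price of package $k$ is
\[
(h_k-h_{k+1})\Big(\bar\theta\sum_{i\le n_k}y_i-(1+\eps)\sigma t_{n_k}\Big).
\]

\begin{theorem}\label{thm:iid}
In Model I, for every $\eps\in(0,1/4)$ there is a constant $C=C(F,\eps)$ such that the following holds for every $Q\ge0$ with largest entry $Q_1$.

(a) The menu above has
\[
\Rent\le(1+3\eps)\sigma\Psi(Q)+CQ_1,\qquad\Waste\le\eps\sigma\Psi(Q)+CQ_1 .
\]

(b) Some $\gamma\in\R^E$ satisfies $0\le\gamma_e\le\eps\bar\theta$ for all $e$, $\ \gamma\cdot Q\ge(1-3\eps)\sigma\Psi(Q)-CQ_1$, and
\[
\Lambda(Q')\ge\gamma\cdot Q'\qquad\text{for every }Q'\ge0 .
\]

In particular, $\Lambda(Q)=(1+o(1))\sigma\Psi(Q)$ whenever $Q_1=o(\Psi(Q))$.
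\end{theorem}
\begin{IEEEproof}
Let $\zeta_i=(\theta_i-\bar\theta)/\sigma$, so that $|\zeta_i|\le1/\sigma$. Constants in $O(\cdot)$ depend only on $F$ and $\eps$. By Lemma~\ref{lem:hull}, $y_i\le1$ and $\sum_iy_i^3\le\sum_i(t_i/i)^{3/2}=O(1)$.

\emph{Part (a).} Consider package $k$, scaled by $1/(h_k-h_{k+1})$. Write $n=n_k$, $t=t_n$ and $X=\sum_{i\le n}y_i\zeta_i$. Buying the package yields $\sigma(X+(1+\eps)t)$. Since $\E X^2=t$, its rent is at most
\[
\sigma\big((1+\eps)t+\sqrt t\big)\le(1+2\eps)\sigma t+O(1).
\]
Taylor's formula gives $\E e^{-y_i\zeta_i}\le\exp(y_i^2/2+O(y_i^3))$, so $\E e^{-X}=O(e^{t/2})$. The package is therefore refused with probability $O(e^{-t/2-\eps t})$. Its value never exceeds $\sum_{i\le n}y_i\le\sqrt{nt}\le e^{t/2}\sqrt t$. Hence its waste is $O(\sqrt t\,e^{-\eps t})=O(1)$.

Summing over packages and using \eqref{eq:closed}, we get
\[
\Rent\le(1+2\eps)\sigma\Psi(Q)+O(h_1),\qquad\Waste=O(h_1).
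\]
The bound on $h_1$ in Lemma~\ref{lem:hull}, with $N$ large enough, proves (a).

\emph{Part (b).} Choose $\beta>0$ with $\Pr(\theta_i<\beta)\le\eps\sigma^2$. Let $N$ be a large integer depending only on $F$ and $\eps$. Put $\lambda_i=(1-\eps)y_i$ for $i\ge N$, and $\lambda_i=0$ for $i<N$. For large $N$ we have $\lambda_i\le\sigma/2$, so each product
\[
Z_i=\prod_{j\le i}(1-\lambda_j\zeta_j)
\]
is a probability density with respect to the law of $\theta$.

Under the density $Z_K$, the variables $\ln(1-\lambda_j\zeta_j)$ are independent, with means $\lambda_j^2/2+O(\lambda_j^3)$ and variances $O(\lambda_j^2)$. Thus $\ln Z_{i-1}$ has mean at most $(1-\eps)^2t_i/2+O(1)$ and variance $O(t_i)$. Put $T_i=e^{(1-\eps)t_i/2}$. For large $N$, Chebyshev's inequality and the bound $\lambda_i\le\sqrt{t_i/i}$ give
\begin{equation}\label{eq:LR}
\E\big[Z_{i-1}\mathbf 1\{Z_{i-1}>T_i\}\big]\le\eps,\qquad\lambda_iT_i\le\sigma\beta\qquad(i\ge N).
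\end{equation}

Take any menu $(w,p)$ for any $Q'\ge0$, keeping the same numbering of links. Since $u\ge0$,
\begin{equation}\label{eq:telescope}
0\le\E[Z_Ku]=\Rent-\sum_i\lambda_i\E[Z_{i-1}\zeta_iu].
\end{equation}
Fix all coordinates except the $i$th. Let $\theta_i'$ be an independent copy of $\theta_i$, and let $\E_i$ average over both. By \eqref{eq:IC},
\[
\sigma\,\E_i[\zeta_iu]=\E_i\big[(\theta_i'-\theta_i)^+\big(u(\theta_i')-u(\theta_i)\big)\big]\ge\E_i\big[((\theta_i'-\theta_i)^+)^2\,w_i(\theta_i)\big].
\]
Define $f(\theta_i)=\sigma^{-2}\E[((\theta_i'-\theta_i)^+)^2\mid\theta_i]$. Then $0\le f\le\sigma^{-2}$ and $\E f=1$. Substituting in \eqref{eq:telescope} gives
\[
\Rent\ge\sigma\sum_i\lambda_i\Big(Q_i'-\E\big[Z_{i-1}f(\theta_i)(Q_i'-w_i)\big]\Big).
\]

For $i\ge N$, split the last expectation into three parts, recalling that $Z_{i-1}$ and $\theta_i$ are independent. The event $\theta_i<\beta$ contributes at most $\eps Q_i'$. The event $Z_{i-1}>T_i$ contributes at most $\eps Q_i'$ by \eqref{eq:LR}. The remainder contributes at most $T_i\sigma^{-2}\beta^{-1}\E[\theta_i(Q_i'-w_i)]$. The second inequality in \eqref{eq:LR} now yields
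\[
\Rent+\Waste\ge(1-2\eps)\sigma\sum_i\lambda_iQ_i' .
\]
Take $\gamma_i=(1-2\eps)\sigma\lambda_i$, which is at most $\eps\bar\theta$ for large $N$. Since $\sum_{i<N}Q_iy_i\le NQ_1$ and $\sigma\le1$, we have $\gamma\cdot Q\ge(1-3\eps)\sigma\Psi(Q)-NQ_1$.
\end{IEEEproof}

\section{Combined Side-payment and Content-restriction on General Networks}\label{sec:combined}
In both models nearly all of the gap is rent, which stays with the users and counts toward welfare. The main social loss comes from detours that the planner cannot afford.

\emph{Combined Mechanism:} Apply the side-payment mechanism with the menus of Section~\ref{sec:restrict}. If these cannot finance $x^*$, mix $x^*$ with the free path, and use the revenue from the free path's content to cover the deficit.

Recall that
\[
\psi(z)=\begin{cases}1,&0\le z\le1,\\[2pt]4z/(1+z)^2,&z>1.\end{cases}
\]
The function $\psi$ is nonincreasing and $z\psi(z)$ is nondecreasing. Hence changing $z$ by a factor $1+O(\eta)$ changes $\psi(z)$ by a factor $1+O(\eta)$.

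\begin{theorem}\label{thm:poa}
Consider a sequence of networks, each with its free path, capacities and valuations, that satisfies one of the following conditions.
\begin{itemize}
\item Model G holds, $\rho\to\infty$ and $\exp(-\rho^2/\ln\rho)\,W/W_0\to0$. In this case put $\Gamma=\max_{0\le Q\le q}\Phi(Q)$.
\item Model I holds with a fixed $F$, and $\max_eq_e=o(W_0)$. In this case put $\Gamma=\sigma\Psi(q)$.
\end{itemize}
Then
\[
PoA=(1+o(1))\,\psi(\Gamma/W_0),
\]
and the combined mechanism attains this guarantee. In particular, $PoA\to1$ if and only if $\limsup\Gamma/W_0\le1$.
\end{theorem}
For the Gaussian condition it is enough that $\rho\to\infty$ and $\rho\ge\ln(W/W_0)$.
\begin{IEEEproof}
Scale the content so that $W_0=1$. Fix a small $\eta>0$. Far enough along the sequence, the following statements hold.
\begin{enumerate}
\item[(i)] Every $0\le Q\le q$ has a menu with $\Rent+\Waste\le\Gamma+\eta(\Gamma+1)$ and $\Waste\le\eta(\Gamma+1)$.
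\item[(ii)] The vector $q^L$ has a menu with $\Rent+\Waste\le\eta$.
\item[(iii)] Some $\gamma$ satisfies $|\gamma_e|\le\eta\mu_e$ for all $e$, $\ \sum_e\gamma_e^+q_e\ge\Gamma-\eta(\Gamma+1)$, and $\Lambda(Q)\ge\gamma\cdot Q-\eta$ for all $0\le Q\le q$.
\end{enumerate}
Statement (i) follows from part (a) of Theorem~\ref{thm:gauss} or~\ref{thm:iid}. Statement (iii) follows from part (b), applied at a maximizer of $\Phi$ or at $q$, respectively. For (ii) it suffices to show that the relevant formula tends to zero at $q^L$. In Model G, a single step at level $j=\lceil\sqrt\rho\,\rceil$ gives $\Phi(q^L)\le j/\rho+2e^{-j^2/2}\to0$. In Model I, Lemma~\ref{lem:hull} gives $\Psi(q^L)\le N\max_eq_e+\sqrt{t_N/N}/\bar\theta$ for every $N$, so $\Psi(q^L)\to0$.

\emph{Lower bound on $PoA$.} Take any instance. Put $S=SW(x^*)\ge1$, $Q^*=Q(x^*)$ and $M=(1+2\eta)\max\{\Gamma,1\}$. By (i), $Q^*$ has a menu with revenue at least $W(Q^*)-M$ and waste at most $2\eta M$.

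If $S\ge M$, this revenue covers $c\cdot x^*=W(Q^*)-S$. Proposition~\ref{prop:reduce}(b) then gives welfare at least $S-2\eta M\ge(1-2\eta)S$.

If $S<M$, let
\[
\alpha=\frac{1-\eta}{M-S+1-\eta},\qquad\text{so that}\quad\alpha(M-S)=(1-\alpha)(1-\eta).
\]
Route a fraction $\alpha$ of the users according to $x^*$ and the rest along $L$. By concavity, the content is at least $\alpha Q^*+(1-\alpha)q^L$. Offer the two menus from (i) and (ii) side by side, with amounts and prices scaled by $\alpha$ and $1-\alpha$. Their revenue is at least
\[
\alpha(W(Q^*)-M)+(1-\alpha)(1-\eta)=\alpha\,c\cdot x^*,
\]
which is the travel cost. By Proposition~\ref{prop:reduce}(b), the welfare is at least
\[
\alpha(S-2\eta M)+(1-\alpha)(1-\eta)=(1-2\eta)\alpha M .
\]
Its ratio to $S$ is at least
\[
\frac{(1-3\eta)M}{S(M+1-S)}\ge(1-3\eta)\frac{4M}{(M+1)^2}=(1-O(\eta))\,\psi(\Gamma).
\]

\emph{Upper bound on $PoA$.} Since $PoA\le1$, we may assume $\Gamma>1$. Take $\gamma$ from (iii), and put
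\[
E^+=\{e\notin L:\gamma_e>0\},\qquad g=\sum_{e\in E^+}\gamma_eq_e,\qquad B=1+2\eta .
\]
The links of $L$ contribute at most $\eta$ to $\sum_e|\gamma_e|q_e$, so $g\ge(1-3\eta)\Gamma$. If $g\le B$, then $\psi(\Gamma)=1-O(\eta)$ and we are done.

Otherwise let $\kappa=(g-B)/(2g)\in(0,1/2)$. Choose a flow $\bar x$ with a positive load on every link, and define an instance by
\[
Q_e(x_e)=q_e\min\{1,x_e/\bar x_e\}\quad(e\in L\cup E^+),\qquad c_e=(\mu_e-\kappa\gamma_e)\frac{q_e}{\bar x_e}\quad(e\in E^+).
\]
All other content functions and costs are zero. For any flow $x$, let $Y=\sum_{e\in E^+}\gamma_eQ_e(x_e)$. On $E^+$ we have $c_ex_e\ge(\mu_e-\kappa\gamma_e)Q_e(x_e)$, so
\[
SW(x)\le1+\kappa Y .
\]
At $\bar x$ equality holds with $Y=g$, and hence $SW(x^*)=1+\kappa g$.

Now suppose that some IR, IC and BB mechanism induces $x$. Proposition~\ref{prop:reduce}(a) and (iii) give
\[
1+\kappa Y\ge\Lambda(Q(x))\ge Y-2\eta .
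\]
Thus $Y\le B/(1-\kappa)$, and the welfare is at most $1+\kappa Y\le B/(1-\kappa)$. Therefore
\[
PoA\le\frac{B}{(1-\kappa)(1+\kappa g)}\le\frac{B^2}{(1-\kappa)(B+\kappa g)}=B\,\psi(g/B)\le(1+O(\eta))\,\psi(\Gamma).
\]
Letting $\eta\to0$ proves the theorem.
\end{IEEEproof}

In the worst instance every detour is socially worthwhile, but its surplus is smaller than its share of the gap. The planner loses money on the detours and has only the free path's revenue to make up the loss.

\section{Examples}\label{sec:examples}
\emph{Parallel paths.} Take $k$ disjoint paths of $n$ links each, with $q_e=1$, in Model I, and let $n\to\infty$. The concave majorant is a single segment, so $\Psi(q)=\sqrt{nk\ln(nk+1)}$ and
\[
z=\frac{\Gamma}{W_0}=\frac{\sigma}{\bar\theta}\sqrt{\frac{k\ln(nk+1)}{n}} .
\]
Without incentives the guarantee is $1/k$. The best mechanism remains fully efficient in the limit up to $k\sim\bar\theta^2n/(2\sigma^2\ln n)$ paths, and no mechanism does so for a fixed multiple of this number greater than one.

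\emph{A city with correlated tastes.} In Model G, put $s=\|q\|>0$ and $r=\sqrt{2\ln(W/s)}$. Suppose that $r\le\rho$, that all covariances are nonnegative, and that $\mathrm{Cov}(G_e,q\cdot G)\le C\mu_es^2/W$ for all $e$ and a fixed $C$. We claim that $\Gamma=(1+o(1))rs$ as $\rho\to\infty$.

By \eqref{eq:cv}, $r\to\infty$. For $Q\le q$ we have $\|Q\|\le s$, so a single step at level $\lceil r\rceil$ gives $\Phi(Q)\le(r+3)s$. Conversely, fix $\eta\in(0,1)$, let $j=\lfloor(1-\eta)r\rfloor$, and take an optimal chain for $q$. Then $W(q-w_j)\le e^{j^2/2}(r+3)s=o(W)$, and so
\[
\|w_j\|\ge\frac{\mathrm{Cov}(w_j\cdot G,\,q\cdot G)}{s}\ge s-\frac{Cs\,W(q-w_j)}{W}=(1-o(1))s .
\]
Since $\Phi(q)\ge j\|w_j\|$ and $\eta$ is arbitrary, the claim follows.

Apply this to an $n\times n$ grid, directed from one corner to the opposite one, with $q_e=\nu_e=1$ and $\sigma_e=1/\rho$. Suppose that the correlation matrix is nonnegative, with row sums that average $\chi$ and are at most $C\chi$. Suppose also that $\rho\ge\ln n$ and that $\rho$ and $\chi$ are $n^{o(1)}$. Then $W_0\sim2n$, $s\sim n\sqrt{2\chi}/\rho$ and $r\sim\sqrt{2\ln n}$, so
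\[
z\sim\frac{\sqrt{\chi\ln n}}{\rho}.
\]
Here $\chi$ is the effective number of links over which a user's tastes are correlated. The threshold for full efficiency is $\chi\sim\rho^2/\ln n$.

\emph{One fee is not enough.} In Model I, fix an integer $R\ge2$. Take $n$ main roads with content $n^{-1/2}$ each, and $N=n^R$ side streets with content $(RN)^{-1/2}$ each. Applying the Cauchy--Schwarz inequality to each class in \eqref{eq:Psi}, and then Theorem~\ref{thm:iid}, gives $\Lambda(q)\le(2+o(1))\sigma\sqrt{\ln n}$.

Now sell all the content for a single fee. Fix $\eta\in(0,1)$ and put $r=(1-\eta)\sqrt{R\ln n}$. A fee below $W-\sigma r$ leaves a rent of at least $\sigma r$. For a higher fee we use the moderate deviation theorem for bounded i.i.d.\ variables \cite[Theorem~3.7.1]{DZ}: if $r\to\infty$ and $r=o(\sqrt n)$, then
\[
\Pr\Big(n^{-1/2}\sum_{i\le n}(\theta_i-\bar\theta)<-\sigma r\Big)=e^{-(1+o(1))r^2/2}.
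\]
Independently, with probability tending to $1/2$, a user values the side streets at between half their mean and their mean. When both events occur she refuses to pay. The waste is thus at least $N^{1/2-(1-\eta)^2/2-o(1)}$, which far exceeds $\sigma r$. Since $\eta$ is arbitrary, a single fee leaves at least $(\sqrt R/2-o(1))\Lambda(q)$ uncollected, and $R$ can be as large as we like.

\section{Conclusion}\label{sec:conclusion}
In the two models studied here, the efficiency that a self-financing platform can guarantee is determined asymptotically by one ratio: the value it cannot collect, divided by the value of the free path. We computed this ratio over all mechanisms and showed that the two tools of \cite{LCD}, applied link by link, reach the resulting bound.

The results are asymptotic, and the error terms we prove decay slowly. They assume a known type distribution and public travel costs that do not depend on traffic. They do not cover valuations that are both correlated and widely dispersed. Finding the gap in that regime, and allowing congestion or private travel costs, are the natural next problems.

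\begin{thebibliography}{99}
\bibitem{LCD} Y.~Li, C.~Courcoubetis, and L.~Duan, ``Dynamic routing for social information sharing,'' arXiv:1608.03397, 2016.
\bibitem{LD} S.~Li and L.~Duan, ``Incentivizing social information sharing through routing games,'' arXiv:2308.13301.
\bibitem{Norman} P.~Norman, ``Efficient mechanisms for public goods with use exclusions,'' \emph{Review of Economic Studies}, vol.~71, 2004.
\bibitem{CW} C.~Courcoubetis and R.~Weber, ``Incentives for large peer-to-peer systems,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~24, 2006.
\bibitem{FN} H.~Fang and P.~Norman, ``Optimal provision of multiple excludable public goods,'' \emph{American Economic Journal: Microeconomics}, vol.~2, no.~4, 2010.
\bibitem{DDT} C.~Daskalakis, A.~Deckelbaum, and C.~Tzamos, ``Strong duality for a multiple-good monopolist,'' \emph{Econometrica}, vol.~85, 2017.
\bibitem{HN} S.~Hart and N.~Nisan, ``Selling multiple correlated goods: Revenue maximization and menu-size complexity,'' \emph{Journal of Economic Theory}, vol.~183, 2019.
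\bibitem{BILW} M.~Babaioff, N.~Immorlica, B.~Lucier, and S.~M.~Weinberg, ``A simple and approximately optimal mechanism for an additive buyer,'' in \emph{Proc.\ IEEE FOCS}, 2014.
\bibitem{LSX} T.~Lin, Y.~Shi, and H.~Xie, ``Computing near-optimal auctions with linear-size menus,'' arXiv:2612.30903, 2026.
\bibitem{Armstrong} M.~Armstrong, ``Price discrimination by a many-product firm,'' \emph{Review of Economic Studies}, vol.~66, 1999.
\bibitem{BB} Y.~Bakos and E.~Brynjolfsson, ``Bundling information goods: Pricing, profits, and efficiency,'' \emph{Management Science}, vol.~45, 1999.
\bibitem{FII} M.~Frick, R.~Iijima, and Y.~Ishii, ``Multidimensional screening with rich consumer data,'' working paper, 2024; later titled ``Multidimensional screening with precise seller information.''
\bibitem{Talagrand} M.~Talagrand, \emph{The Generic Chaining}. Springer, 2005.
\bibitem{BK} A.~Bovier and I.~Kurkova, ``Derrida's generalised random energy models 1: Models with finitely many hierarchies,'' \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, vol.~40, 2004.
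\bibitem{Roughgarden} T.~Roughgarden, ``The price of anarchy is independent of the network topology,'' \emph{Journal of Computer and System Sciences}, vol.~67, 2003.
\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\end{thebibliography}
\end{document}
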